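# Optimal Approximation of Concave Functions with a Slope Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guérin, Marcotte and Savard showed that $n$ optimally placed evaluations of a concave function and of a supergradient divide the area between its upper and lower bounds by $(n+1)^2$ in the worst case. We reverse the oracle: the algorithm submits the supergradient and receives the knot. A deterministic algorithm can then guarantee the same factor if and only if $n+1$ is a power of two. For every $n$, 63 additional calls suffice to guarantee it. The method extends to an unknown planar convex body accessed by linear optimization. There, $n\ge3$ deterministic calls can guarantee Lázár's ratio $\cos^2(\pi/n)$ between the inner and outer areas if and only if $n$ is a power of two, and a bounded number of additional calls always suffices.

**Key words.** Approximation. Adaptive algorithm. Chord rule. Bicriterion optimization.

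## 1. Introduction

The efficient frontier of a convex bicriterion program is usually explored by optimizing weighted sums of the two criteria. If the frontier is the graph of a concave function $f$, this amounts to choosing a slope $\mu$ and receiving a maximizer of $f(x)-\mu x$. Each call may be expensive, so one wants the best guaranteed accuracy for a given number of calls.

Guérin, Marcotte and Savard [5] solved this problem, in the $L_1$ norm, for the oracle that takes a knot and returns a value and a supergradient. Their optimal error is $\mathcal E_0/(n+1)^2$, where $\mathcal E_0$ is the initial error, and it is attained by placing the knots from left to right. They set aside rules that prescribe a slope, since their oracle cannot execute them. Yet both oracles deliver the same object, a point of the graph with a supporting line. We ask whether the formula survives when the algorithm chooses the slope instead of the point.

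The standard slope-based method is the chord rule, which submits the slope of the segment joining two consecutive knots. Sandwich algorithms of this kind converge at the rate $\mathcal O(n^{-2})$; see Fruhwirth, Burkard and Rote [4], Burkard, Hamacher and Rote [2], Rote [8] and, for convex bodies, Lindenbaum and Bruckstein [7]. Rote also raises the problem of finding a minimax strategy. Daskalakis, Diakonikolas and Yannakakis [3] analyze the competitive ratio of the chord rule. Schibler, Xue and Zhu [9] give a lower bound of order $n^{-2}$ on the area error under halfplane queries. To our knowledge, the minimax constant for a general number of slope queries has not been determined. The chord rule does not attain it (Section 4).

For a planar convex body known in advance, Lázár [6] proved that there are an inscribed and a circumscribed $n$-gon whose areas have ratio at least $\cos^2(\pi/n)$. Our question has a counterpart here: can $n$ linear optimizations find such a pair when the body is unknown?

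We obtain two results in both settings.

- The bounds of [5] and [6] can be guaranteed only when the number of pieces is a power of two.
- For any number of pieces, they can be guaranteed with a bounded number of additional calls.

The lower bounds given by conics and the halving step used for powers of two are classical ideas; the latter goes back to Archimedes (see [8]). The area formulas (1) are those behind Blaschke's treatment of affine arc length [1]. The new parts are the impossibility result and the algorithm for general $n$.

## 2. Problem definition

Fix $b<1<a$. Let $f$ be continuous and concave on $[0,1]$, with $f(0)=0$, $f(1)=1$, and known supergradients $a$ at $0$ and $b$ at $1$. Its graph lies in a triangle of area $\mathcal E_0$, where

$$\mathcal E_0=\frac{(a-1)(1-b)}{2(a-b)},\qquad\text{and we set}\qquad \mathcal E_n=\frac{\mathcal E_0}{(n+1)^2}.$$

Given $\mu$, the *slope oracle* returns a maximizer $x$ of $f(x)-\mu x$, together with $f(x)$. Let $L$ be the piecewise linear interpolant of the known points, and let $U$ be the minimum of the known supporting lines. As in the closed formula of [5], the error is the area $\int_0^1(U-L)$. This is twice the largest $L_1$ error of $(U+L)/2$ compatible with the answers.

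Throughout, algorithms are deterministic and may be adaptive. The oracle is exact and breaks ties adversarially, and only oracle calls are counted. Let $\mathcal S_n$ be the infimum of the worst-case error over algorithms making at most $n$ calls.

**Theorem 1.** *For every $n\ge0$:*

1. *$\mathcal S_n\ge\mathcal E_n$, with equality if and only if $n+1$ is a power of two;*
2. *$\mathcal S_{n+63}\le\mathcal E_n$.*

In particular, $\mathcal S_n=\mathcal E_n(1+\mathcal O(1/n))$.

Next, let $K$ be a compact convex subset of the plane with nonempty interior, about which nothing else is known. Given a nonzero linear form, the oracle returns a maximizer over $K$. The answers span an inner polygon, and the supporting halfplanes define an outer polygon. Consider the ratio of inner to outer area, taken to be zero if the outer polygon is unbounded. Let $\rho_n$ be the supremum of the ratios that can be guaranteed with at most $n$ calls.

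**Theorem 2.** *There is an absolute integer constant $C$ such that, for every $n\ge3$:*

1. *$\rho_n\le\cos^2(\pi/n)$, with equality if and only if $n$ is a power of two;*
2. *$\rho_{n+C}\ge\cos^2(\pi/n)$.*

Every convex body between the two polygons is compatible with the answers. Hence the optimal factor within which $n$ calls determine the area of $K$ is $\rho_n^{-1/2}=1+\pi^2/(2n^2)+\mathcal O(n^{-3})$.

## 3. Proof of the theorems

We treat the two problems together. Put $m=n+1$ and $\alpha=0$ for Theorem 1, and $m=n$ and $\alpha=\pi/n$ for Theorem 2. For $y>0$ with $\alpha y<\pi/2$, define

$$g(y)=\frac{\alpha^2}{\sin^2\alpha y},\qquad h(y)=\frac{\sin^3\alpha y}{\alpha^3\cos\alpha y}.$$

Formulas at $\alpha=0$ are understood as limits, so that $g(y)=y^{-2}$ and $h(y)=y^3$ in that case. The function $h$ increases from $0$ to $\infty$, and $g'=-2/h$. Thus $g$ is decreasing and convex. We write $\bar u=1-u$, and similarly for other letters.

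### 3.1. The effect of one call

The region between the inner and outer approximations is a union of triangles, which we call *cells*. A cell $PZQ$ is bounded by the chord joining two consecutive knots $P,Q$ and by their supporting lines, which meet at $Z$.

Make a call whose direction lies between those of the two lines. The new supporting line meets the sides at $M=P+u(Z-P)$ and $N=Z+v(Q-Z)$, and the new knot is $M+w(N-M)$, where $u,v,w\in[0,1]$. The algorithm controls only the ratio $v:\bar u$. If the cell has area $A$, the two new cells have areas

$$A'=uvw\,A,\qquad A''=\bar u\bar v\bar w\,A, \tag{1}$$

and the outer area decreases by $\bar uvA$.

Let $G$ be the total area of the cells and $T$ the outer area, which matters only when $\alpha>0$. Give each cell a real *budget* $y$ and a *weight* $A$ that is at least its area. Define

$$\Phi=\sum_{\text{cells}}A\,g(y)-\alpha^2T .$$

Initially, weights equal areas. For Theorem 1 there is one cell, with budget $m$, so the initial potential is $\Phi_0=\mathcal E_n$.

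For Theorem 2, our algorithms first submit two opposite forms, and then the two normals to the segment joining the answers. The outer polygon is a parallelogram with two sides parallel to that segment, so $G=T/2$. Give each of the four cells budget $m/4$. Since $g(m/4)=2\alpha^2$, the initial potential is $\Phi_0=0$.

In both problems, the desired guarantee is equivalent to

$$\Delta:=g(1)G-\alpha^2T-\Phi_0\le0. \tag{2}$$

It holds if all budgets can be brought to $1$ without increasing $\Phi$.

Consider a cell with budget $y=y'+y''$, where $y',y''>0$. Write $\theta,\theta',\theta''$ for $\alpha y,\alpha y',\alpha y''$, and put

$$t=\frac{\tan\theta'}{\tan\theta'+\tan\theta''}=\frac{\sin\theta'\cos\theta''}{\sin\theta},\qquad v_0=\frac{t}{\cos^2\theta''}=1-\frac{\tan\theta''}{\tan\theta}.$$

For $\alpha=0$, these are $t=v_0=y'/y$. The *$(y',y'')$-split* is the call for which

$$\bar u=\frac{s\,\bar t}{\cos^2\theta'},\qquad v=s\,v_0$$

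for some $s\ge0$. The answer is described by the pair $(s,w)$. The new cells receive budgets $y',y''$, and their weights are obtained from the old weight by (1). A cell of area zero is split formally, without a call, using $(s,w)=(1,t)$.

**Lemma 1.** *Put $\varepsilon=2t-1$, $d=1-s$ and $q=s\bar w/\bar t$. The split of a cell of weight $A$ increases $\Phi$ by at most $Ag(y)X$, where*

$$tX=\varepsilon d(q-1)-\bar t d^2. \tag{3}$$

*Equality holds if the weight equals the area.*

*Proof.* We have $g(y')-\alpha^2=g(y')\cos^2\theta'$ and $g(y')v_0=g(y)/t$. These identities and their symmetric counterparts give

$$\begin{aligned}
uvw\,g(y')+\bar u\bar v\bar w\,g(y'')+\alpha^2\bar uv
&=w\,g(y')\,v(1-\bar u\cos^2\theta')+\bar w\,g(y'')\,\bar u(1-v\cos^2\theta'')\\
&=g(y)\,(wF_1+\bar wF_2),
\end{aligned}$$

where $F_1=s(1-\bar ts)/t$ and $F_2=s(1-ts)/\bar t$. Now $t(F_1-1)=-\varepsilon d-\bar td^2$ and $t(F_2-F_1)=\varepsilon ds/\bar t$. Hence $wF_1+\bar wF_2=1+X$. ∎

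### 3.2. Powers of two

If $y'=y''$, the split is the chord rule and $X=-d^2\le0$. When $m$ is a power of two, repeated halving therefore achieves (2) with at most $n$ calls.

**The lower bound.** We use a *model curve* of total length $m$.

- For $\alpha=0$, it is the parabolic arc tangent to the sides of the initial cell at its two knots. Length is measured by its quadratic Bézier parameter, rescaled to $[0,m]$.
- For $\alpha>0$, it is the unit circle. An arc of central angle $2\alpha y$ has length $y$.

A *model arc* is an affine image of an arc of this curve, with the inherited lengths. For any $y$ with $\alpha y<\pi/2$, every nondegenerate cell contains a model arc of length $y$ tangent to its sides at its knots. On a given model arc, a subarc of length $z$ has a cell of area $Rh(z)$, with $R$ independent of the subarc. The call that divides a model arc into lengths $y',y''$ is the $(y',y'')$-split, and its answer is $(s,w)=(1,t)$, so that $X=0$. For the circle this follows from the tangent lengths $\tan\theta,\tan\theta',\tan\theta''$. For the parabola, $u=v=w=t$.

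Run any algorithm on the model curve. It produces $m$ arcs of lengths $z_j$ with $\sum z_j=m$, where wasted calls count as arcs of length zero. If the outer polygon is bounded, taking areas as weights and lengths as budgets gives $\Phi=\Phi_0$. Replacing these budgets by $1$ yields

$$\Delta=R\sum_{j=1}^m\psi(z_j),\qquad \psi(z)=h(z)\,[g(1)-g(z)]. \tag{4}$$

Explicitly, $\psi(z)=z^3-z$ for $\alpha=0$, and otherwise

$$\psi(z)=\frac{\cos^2\alpha\,\tan\alpha z-\sin\alpha z\cos\alpha z}{\alpha\sin^2\alpha}.$$

We set $\psi(z)=+\infty$ for $\alpha z\ge\pi/2$, which covers unbounded polygons. The function $\psi$ is strictly convex where finite, and $\psi(1)=0$. Jensen's inequality gives $\Delta\ge0$. This proves $\mathcal S_n\ge\mathcal E_n$ and $\rho_n\le\cos^2(\pi/n)$.

**Strictness.** Suppose that $m$ is not a power of two and that the guarantees of some sequence of algorithms converge to the bound. By (4), all their final lengths $z_j$ on the model curve tend to $1$. Pass to a subsequence along which the knots are inserted in the same order.

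We claim that some call splits a bounded cell into parts whose limiting lengths are distinct positive integers. For $\alpha=0$ this is clear, since halving alone cannot lead from $m$ to $1$.

For $\alpha>0$, affine invariance shows that the convergence $z_j\to1$ is uniform over all ellipses. So, late in the sequence, no ellipse yields two answers at distance less than $1/2$ in its inherited length. On an ellipse $x_0+B(\text{unit disc})$, the form $\xi$ is maximized at the image of $B^{\mathsf T}\xi/|B^{\mathsf T}\xi|$. Choose coordinates so that the first form is $(1,0)$, and answer with the point $(1,0)$.

If the second form is not opposite to the first, a suitable $B$ makes the two answers arbitrarily close in length, and $x_0$ can be chosen to match the first answer. Hence the second form is opposite to the first, and we answer $(-1,0)$. All ellipses $x_1^2+x_2^2/\gamma^2\le1$ remain possible. Letting $\gamma\to0$ shows in the same way that the third form is a multiple of $(0,1)$. On the unit circle, the algorithm thus creates a bounded cell of length $m/4$. Halving alone cannot lead from $m/4$ to $1$, which proves the claim.

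Replace the answer to the unequal split by a pair $(s,w)$ near $(1,t)$. Inscribe model arcs of lengths $y'$ and $y''$ in the two new cells, and leave the rest of the curve unchanged. The resulting convex curve is compatible with all earlier answers.

Let $y_i$ be the lengths of all the arcs just after this call, and let $R_i$ be their constants. Suppose that the algorithm finally divides arc $i$ into $k_i\ge1$ pieces, where $\sum k_i=m$. Lemma 1 and the argument for (4) give

$$\Delta\ \ge\ Ag(y)X+\sum_iR_i\,k_i\,\psi(y_i/k_i). \tag{5}$$

Consider the right-hand side at the limiting integer lengths. There are finitely many allocations $(k_i)$.

- If $(k_i)\ne(y_i)$, it is positive at $(s,w)=(1,t)$ by strict convexity, since then $X=0$ and all $R_i$ are equal. It remains positive nearby.
- If $(k_i)=(y_i)$, it equals $Ag(y)X$. Here $\varepsilon\ne0$. Taking $q\neq1$ close to $1$ and $d=\varepsilon(q-1)/(2\bar t)$ gives $X>0$, with $(s,w)$ arbitrarily close to $(1,t)$.

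So one fixed pair $(s,w)$ makes all these quantities positive. By continuity, $\Delta$ stays above a positive constant along a tail of the sequence. The perturbed curves are uniformly bounded, so this contradicts the convergence of the guarantees. Part 1 of both theorems follows.

### 3.3. The cost of an unequal split

The oracle can profit from an unequal split, but only by giving the second cell a weight different from the one it would have on a model arc. To measure this difference, put

$$\nu=\frac{v_0}{1-v_0},\qquad c=q(1+\nu d).$$

Since $1+\nu d=\bar v/(1-v_0)\ge0$, formula (1) becomes

$$A''=c\,A\,\frac{h(y'')}{h(y)} .$$

**Lemma 2.** *There is an absolute constant $\theta_1>0$ such that, if $\alpha y\le\theta_1$ and $5/12\le y'/y\le5/6$, every answer satisfies $c\le11$ and*

$$h(y)g(y)X\le y''(\sqrt c-1)^2. \tag{6}$$

*Proof.* The coefficients below are continuous functions of $(y'/y,\theta)$, including at $\theta=0$. Strict inequalities at $\theta=0$ on a compact range of $y'/y$ therefore persist for small $\theta$. Note that $h(y)g(y)/y''=\tan\theta/\theta''$, which equals $1/\bar t$ at $\theta=0$.

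Since $s(1-sv_0)\le1/(4v_0)$, we have

$$c\le c^*:=\frac1{4\bar t\,v_0(1-v_0)} .$$

At $\theta=0$, $c^*=1/(4t\bar t^{\,2})\le10.8$. This proves the first assertion.

*Case $y'\ge y''$.* Here $0\le\varepsilon\le t^2$. The arithmetic-geometric mean inequality gives

$$\nu d(q-1)=c+1-q-(1+\nu d)\le(\sqrt c-1)^2 .$$

By (3), $X\le(t/\nu)(\sqrt c-1)^2$. Since $(t/\nu)\tan\theta=\sin\theta''\cos\theta''\le\theta''$, inequality (6) follows.

*Case $y'\le y''$.* Put $e=-\varepsilon\ge0$ and $\Gamma=\bar t-e\nu/\bar t^{\,2}$. From $s\bar t\le\bar u\le1$ we get $q\le1/\bar t^{\,2}$. Substituting $q=c-\nu dq$ in (3) gives, provided $\Gamma>0$,

$$tX\le ed(1-c)-\Gamma d^2\le\frac{e^2(1-c)^2}{4\Gamma}.$$

It therefore suffices to check, at $\theta=0$, that $\Gamma>0$ and

$$\frac{e^2}{4t\bar t}\cdot\frac{(1+\sqrt{c^*})^2}{\Gamma}<1. \tag{7}$$

There $0\le e\le1/6$, so $e^2/(4t\bar t)=e^2/(1-e^2)\le1/35$. Also $c^*\le2$, so $(1+\sqrt{c^*})^2<6$. Finally,

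$$\Gamma=\frac{(1+e)^4-8e(1-e)}{2(1+e)^3}\ge\frac{1-4e+14e^2}{2(7/6)^3}\ge\frac{5/7}{2(7/6)^3}>\frac15 .$$

The left side of (7) is thus less than $30/35$. ∎

### 3.4. The algorithm

The algorithm keeps a *pool* of 64 cells whose budgets can still be revised. It repeatedly cuts off a cell whose budget is a power of two, which the chord rule can finish without loss. The cost (6) of each cut is recovered by redistributing the budgets in the pool.

Put $\eta=1/260$. Fix an absolute constant $0<\theta_0\le\min\{\theta_1,1/2\}$ so small that, in the range $\alpha y\le\theta_0$, the ratio $h(y)/y^3$ is nondecreasing and

$$y^2g(y),\quad h(y)/y^3,\quad h(y)g(y)/y\ \in[1,1+\eta], \tag{8}$$

$$h(y)\,[g(\lambda y)-g(y)]\le y\,[\lambda^{-2}-1+\eta(\lambda-1)^2]\qquad(1/24\le\lambda\le9/4). \tag{9}$$

Such a constant exists. The three quantities in (8) are $\theta^2/\sin^2\theta$, $1+\theta^4/15+\cdots$ and $\tan\theta/\theta$. The left side of (9), divided by $y$, is a smooth function of $(\lambda,\theta)$ that equals $\lambda^{-2}-1$ at $\theta=0$. At $\lambda=1$ it has value $0$ and $\lambda$-derivative $-2$ for every $\theta$, so Taylor's formula gives (9). For $\alpha=0$, these conditions place no restriction on $y$.

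Call the pool *balanced* if its weights are positive and lie within a factor $24^3$ of one another. To *equalize* it is to replace its budgets, keeping their sum, by the unique ones satisfying

$$A_i=R\,h(y_i)\quad\text{for a common }R>0.$$

Since $g$ is convex and $g'=-2/h$, these budgets minimize $\sum A_ig(y_i)$ for the given sum. For $\alpha=0$ they are proportional to $A_i^{1/3}$. By the monotonicity of $h(y)/y^3$, the budgets in a balanced, equalized pool lie within a factor 24 of one another.

**Algorithm POOL.** The input is a cell with budget $Y\ge2$, where $\alpha Y\le\theta_0$.

1. Perform six rounds of halving to obtain a pool of 64 cells. If all weights vanish, set all budgets to $1$ and stop. Otherwise, raise each weight to at least $24^{-3}$ times the largest one, and equalize.
2. While the largest budget $y$ in the pool exceeds $2$, let $A$ be the weight of that cell and do the following.
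   - Choose the power of two $p$ with $5y/12<p\le5y/6$, and perform the $(p,y-p)$-split.
   - Remove the first new cell from the pool.
   - Keep the second, with weight $\max\{A'',A/24^3\}$, and equalize.
3. Round each budget in the pool up to $1$ or $2$. Halve all cells, including the removed ones, until every budget is $1$.

**Lemma 3.** *POOL produces fewer than $Y+64$ cells, and its final potential is at most its initial potential.*

*Proof.* In Step 2, $A$ is the largest weight and $A''\le A$, so the pool stays balanced. Each iteration removes a budget $p\ge1$, so the loop terminates. Before Step 3 the budgets of all cells sum to $Y$, and rounding adds less than 64. This gives the count. Halving and rounding up do not increase $\Phi$. It remains to examine the rest of Step 1 and one iteration of Step 2.

*Step 1.* If no weight is raised, equalization can only help. Otherwise, scale the weights so that $\sum A_i=64$ before raising, and let $x_i$ be the cube roots of the weights after raising. An unchanged weight satisfies $3x_i\le A_i+2$. A raised one satisfies $3x_i\le3\cdot4/24\le A_i+2-3/2$. Hence $\sum x_i\le63.5$. By (8), budgets proportional to the $x_i$ give

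$$\sum x_i^3\,g(y_i)\le(1+\eta)\frac{63.5^3}{Y^2}<\frac{64^3}{Y^2}\le\sum A_i\,g(Y/64).$$

Equalization does at least as well.

*Step 2.* Put $y''=y-p$ and $\tau=y''/y\in[1/6,7/12]$. Since $A=Rh(y)$, the second cell has weight $Rc\,h(y'')$ before raising. After raising, its weight is $R\beta^3h(y'')$, where

$$\beta=\max\{c^{1/3},\beta_0\},\qquad \frac1{24}\le\beta_0=\frac1{24}\Big(\frac{h(y)}{h(y'')}\Big)^{1/3}\le\frac{1+\eta}{24\tau}<\frac13 .$$

Lemma 2 gives $\beta^3\le11$, so $\beta<9/4$.

Let $\omega$ be the ratio of $y''$ to the total budget left in the pool. The other 63 budgets are at least $y/24$, so

$$\omega\le\frac{\tau}{\tau+21/8}\le\min\Big\{\frac2{11},\frac{8\tau}{21}\Big\}. \tag{10}$$

Put $\delta=\beta-1$ and $\sigma=1+\omega\delta$. As a trial allocation, multiply $y''$ by $\beta/\sigma$ and the other 63 budgets by $1/\sigma$. This preserves their sum, and both factors lie in $[1/24,9/4]$.

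Apply (6) to the split, (8) to the raising of the weight, and (9) to the trial allocation. The total increase of $\Phi$, divided by $Ry''$, is at most

$$\begin{aligned}
&(\sqrt c-1)^2+(1+\eta)(\beta^3-c)
+\beta^3\Big[\frac{\sigma^2}{\beta^2}-1+\eta\Big(\frac\beta\sigma-1\Big)^2\Big]\\
&\qquad+\frac{1-\omega}{\omega}\Big[\sigma^2-1+\eta\Big(\frac1\sigma-1\Big)^2\Big].
\end{aligned}$$

The three coefficients of $\eta$ are bounded as follows.

- The first, $\beta^3-c$, vanishes unless $\beta<1/3$, so it is at most $\delta^2$.
- The second is at most $11\delta^2$, because $\beta/\sigma$ lies between $1$ and $\beta$.
- The third equals $\omega(1-\omega)\delta^2/\sigma^2\le\delta^2$, because $\sigma\ge1-\omega$.

Together they contribute at most $13\eta\delta^2=\delta^2/20$. The remaining terms sum to

$$D=2-2\sqrt c+\frac{\sigma^3-1}{\omega}=3\beta-1-2\sqrt c+\omega\delta^2(3+\omega\delta).$$

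We show that $D\le-\delta^2/20$.

If $\beta=c^{1/3}$, put $r=\sqrt\beta<3/2$. Then

$$3\beta-1-2\sqrt c=-(r-1)^2(2r+1)=-\frac{2r+1}{(r+1)^2}\,\delta^2\le-\frac{16}{25}\,\delta^2 .$$

By (10) and $\delta<5/4$, we have $\omega(3+\omega\delta)\le71/121$. The bound follows from $16/25-71/121>1/20$.

If $\beta=\beta_0$, then $-1<\delta<0$, and (10) gives

$$D\le3\beta_0-1+3\omega\le\frac1{8\tau}+\frac{8\tau}7-1+\eta .$$

The last expression is convex in $\tau$. Its values at $1/6$ and $7/12$ are $\eta-5/84$ and $\eta-10/84$, both below $-1/20$. Hence $D\le-\delta^2/20$ here too.

With the trial allocation, the iteration therefore does not increase $\Phi$. Equalization does at least as well. ∎

**End of the proofs.** For Theorem 1, the case $n=0$ is trivial. Otherwise, apply POOL with $Y=n+1$. It achieves (2) with at most $n+64$ cells, hence with at most $n+63$ calls.

For Theorem 2, fix a power of two $J\ge4$ with $\pi/J\le\theta_0$, and put $C=64J$. If $n\ge2J$, halve the four initial cells until there are $J$ cells of budget $n/J$, and apply POOL to each. This achieves (2) with fewer than $n+C$ calls. If $n<2J$, part 1 gives $\rho_{n+C}\ge\rho_{2J}\ge\cos^2(\pi/n)$. ∎

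## 4. Comparison with simpler rules

**The chord rule.** On the model parabola, a chord call halves an arc of length $z$ and reduces the error by $\frac34Rz^3$. The best use of $n$ such calls is therefore to halve a longest arc each time. When $n+1=3\cdot2^k$, this leaves the error $\frac{45}{32}\mathcal E_n$. No algorithm restricted to chord calls is asymptotically optimal, however it chooses the cell to refine.

**Left-to-right selection.** This restriction costs nothing for the oracle of [5]. For the slope oracle, it changes the order of convergence.

**Proposition 1.** *If the slopes must be submitted in decreasing order, the optimal worst-case error after $n\ge1$ calls is exactly $\mathcal E_0/(4n)$.*

*Proof.* After each call, only the right-hand cell can be refined. Let $V_n$ be the optimal error per unit of initial area, which is the same for all cells by affine invariance. Then $V_0=1$. The areas (1) are affine in $w$, so the worst answer has $w\in\{0,1\}$. Writing $v=\kappa\bar u$, we obtain

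$$V_n=\inf_{\kappa>0}\ \max\{\phi_1(\kappa),\ V_{n-1}\phi_2(\kappa)\},$$

where $\phi_1$ and $\phi_2$ are the maxima of $uv$ and $\bar u\bar v$ over $0\le\bar u\le\min\{1,1/\kappa\}$.

The function $\phi_1$ is nondecreasing and equals $\kappa/4$ for $\kappa\le2$. The function $\phi_2$ is decreasing, and equals $1-\kappa$ for $\kappa\le1/2$ and $1/(4\kappa)$ for $\kappa\ge1/2$. By induction, both terms in the maximum equal $1/(4n)$ at $\kappa=1/n$. Monotonicity shows that this choice is optimal. ∎

We have not optimized the constant 63. By Theorem 1, it cannot be replaced by $0$. We do not know whether it can be replaced by $1$.
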